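# An Exponential Barrier for Constant Local Step Sizes in Nonconvex Federated Learning with $2f$-Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider federated optimization over $\mathbb R^d$ with $N$ agents, $f$ of them Byzantine. The honest costs are $L$-smooth and $2f$-redundant, their average satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$, and $f/(N-f)\le\mu/(3L)$. Each honest agent takes a fixed number $T$ of exact gradient steps of fixed size $\alpha\le1/L$ and reports only its last iterate. The known guarantee for the comparative elimination filter requires $\alpha T=O(\mu/L^2)$. We show that for $T\ge2$ no coordinator can relax this requirement by more than a constant factor and keep a dimension-free rate. Let $\theta=(L/\mu)\min\{\alpha(T-1)L,1\}$. Comparative elimination converges linearly when $\theta\le1/10$. When $\theta$ exceeds an absolute constant and $d\ge3$, every randomized coordinator needs $\theta^{\Omega(d)}/N$ rounds to halve the initial error, even if it knows which agents are honest. For $\alpha(T-1)L\le1/2$ we give a Byzantine-tolerant coordinator with matching dependence $\theta^{O(d)}$. If every solution minimizes each honest cost, the same statements hold with $\sqrt{L/\mu}$ replacing $L/\mu$ in $\theta$.

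## I. Introduction

In federated learning, agents run several gradient steps on their own costs and return the resulting models to a coordinator [1]. The local trajectories drift apart, so analyses usually keep the local step size small. A common hope is that a better coordinator, using momentum, adaptivity or memory, can compensate for the drift [2]. This paper determines how far that hope can go for the following problem.

**Exact fault-tolerance problem:** Among $N$ agents, an unknown set $\mathcal H$ of $n=N-f$ agents is honest, and the others may send arbitrary messages. Honest agent $i$ holds a cost $q^i:\mathbb R^d\to\mathbb R$. The coordinator must minimize
$$q(x)=\frac1n\sum_{i\in\mathcal H}q^i(x).$$

**Definition I.1** ($2f$-redundancy [3]). The honest costs are $2f$-redundant if $\sum_{i\in\mathcal S}q^i$ has the same minimizers as $q$ whenever $\mathcal S\subseteq\mathcal H$ and $|\mathcal S|\ge N-2f$.

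Dutta, Doan and Reed [4] treat this problem for nonconvex costs whose average satisfies the PL condition. Their theorem states that local gradient descent with the comparative elimination (CE) filter converges linearly, up to a noise term, if
$$\frac{f}{N-f}\le\frac{\mu}{3L}\qquad\text{and}\qquad\alpha\le\frac{\mu}{72L^2T}.\tag{1}$$
The second condition is smaller than the familiar $1/(LT)$ by a factor of order $L/\mu$. One might blame the analysis or the filter. Indeed, redundancy makes the solutions exactly the common fixed points of the honest agents' local procedures, so these procedures determine the answer for every $\alpha\le1/L$.

**The main contribution** of this paper is a proof that the order of the step size in (1) is optimal among all coordinators, when $\alpha$ and $T\ge2$ are fixed and agents report only their last iterates. A constant factor above it, the number of rounds becomes exponential in $d$, even for $T=2$. For exact gradients and $\alpha(T-1)L\le1/2$, we determine the exponent up to a constant factor. We also show that the threshold for $\alpha T$ moves from order $\mu/L^2$ to order $\sqrt{\mu/L^3}$ when every solution minimizes each honest cost.

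### A. Related work

The CE filter for local methods was introduced in [5]. The two-time-scale variant in [6] addresses the noise term in [4] and also requires small local steps. Neither paper shows that small steps are necessary.

The closest lower bound known to us is due to Qin, Etesami and Uribe [7, Proposition 2]. They give two quadratic costs with a common stationary point on which plain averaging fails for $\alpha\ge2/(LT)$. Their example concerns one aggregation rule, and a general coordinator could solve it by learning the two quadratics. Our bound covers every coordinator and applies at step sizes smaller by a factor of order $L/\mu$.

The bias of local updates under particular aggregation rules is studied in [8], [9], [10]. Wang [11] recently obtained a sharp trade-off between bias and conditioning for a class of methods without persistent state. Lower bounds for local SGD on convex costs appear in [12], [13], and gradient-oracle lower bounds with a shared optimum appear in [13], [14]. Our barrier does not come from the gradient oracle: if the agents reported gradients, $O((L/\mu)\log(1/\varepsilon))$ rounds would suffice.

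We use three existing ideas. Conjugation by a periodic function is the classical way to produce different iterative roots of one map [15]. Charles and Rush [16] observed that separable gradient fields remain gradient fields under iteration. Hiding a minimizer in a region of small measure is standard in oracle complexity [17]. The difficulty here is to hide it while the PL inequality holds everywhere, so that gradient descent finds it from every starting point.

## II. Federated local gradient descent with an arbitrary coordinator

We keep the agents' side of the method in [4] and leave the coordinator unrestricted. Fix an integer $T\ge1$ and a step size $0<\alpha\le1/L$.

> **Algorithm 1: Local gradient descent with an arbitrary coordinator**
>
> For $k=0,\dots,K-1$:
> 1. The coordinator sends each agent $i$ a point $x^i_{k,0}$.
> 2. Each honest agent computes $x^i_{k,t+1}=x^i_{k,t}-\alpha\nabla q^i(x^i_{k,t})$ for $t=0,\dots,T-1$.
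> 3. Each honest agent returns $x^i_{k,T}$. Byzantine agents return arbitrary vectors.
>
> The coordinator outputs a point $\hat x$.

The points sent and the output may be any measurable functions of earlier replies and of random coins. Different agents may receive different points. Errors are measured relative to the initial point $\bar x_0=0$.

If agent $i$ receives $x$ and returns $x'$, we call $h^i(x)=(x-x')/(\alpha T)$ its *report*. The CE coordinator sends $\bar x_k$ to everyone, keeps the set $\mathcal F_k$ of $n$ agents with the shortest reports, and sets
$$\bar x_{k+1}=\bar x_k-\frac sn\sum_{i\in\mathcal F_k}h^i(\bar x_k).\tag{2}$$
The choice $s=\alpha T$ averages the retained models, as in the analysis of [4].

## III. Main results

Let $0<\mu\le L$ and $\kappa=L/\mu$.

**Assumption 1.** Every honest cost has an $L$-Lipschitz gradient.

**Assumption 2.** The function $q$ attains its minimum $q^*$ on a nonempty set $X^*$, and $\|\nabla q(x)\|^2\ge2\mu(q(x)-q^*)$ for all $x$.

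**Assumption 3.** The honest costs are $2f$-redundant, $f\ge1$, and $f/n\le1/(3\kappa)$.

By [18, Theorem 2 and its proof], Assumptions 1 and 2 imply quadratic growth:
$$q(x)-q^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2.\tag{3}$$

Fix parameters $N,f,L,\mu$ that satisfy the inequalities in Assumption 3. Let $\mathcal P$ be the class of instances satisfying Assumptions 1–3. Let $\mathcal P_{\rm int}\subset\mathcal P$ be the interpolating subclass, in which every point of $X^*$ minimizes every honest cost. Define
$$\tau=\alpha(T-1)L,\qquad B=\begin{cases}\kappa&\text{for }\mathcal P,\\ \sqrt\kappa&\text{for }\mathcal P_{\rm int},\end{cases}\qquad\theta=B\min\{\tau,1\}.$$
Each theorem holds for both classes, with the corresponding $\theta$. The coordinator knows the class and all parameters. The proofs are in Section V.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$ and $\theta\ge C_0$. For every randomized coordinator in Algorithm 1, there is an instance in the class, with a unique minimizer, on which*
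$$\Pr\Big[q(\hat x)-q^*<\tfrac12\big(q(0)-q^*\big)\Big]\le(NK+1)\Big(\frac{C_0}{\theta}\Big)^{(d-2)/10}.$$
*This holds even if the coordinator knows $\mathcal H$ and each Byzantine agent simply returns the point it received. If all agents receive the same point in each round, $NK$ can be replaced by $K$.*

The next result shows that this threshold is sharp up to a constant. Its proof is a routine drift estimate. We include it because the last step of the proof in [4] uses the stronger condition $\alpha\le\mu^2/(72L^3T)$.

**Theorem 2.** *If $\theta\le1/10$ and $0<s\le1/L$, then for every instance in the class and every Byzantine behavior, the iterates (2) satisfy*
$$q(\bar x_k)-q^*\le\Big(1-\frac{s\mu}4\Big)^k\big(q(0)-q^*\big).$$
*Both $s=\alpha T$ and $s=1/L$ are admissible.*

Above the threshold, the dependence $\theta^{\Theta(d)}$ is the correct one.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\theta\ge1/10$, $\tau\le1/2$ and $\varepsilon\in(0,1)$. A deterministic coordinator achieves $q(\hat x)-q^*\le\varepsilon(q(0)-q^*)$, for every instance in the class and every Byzantine behavior, within*
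$$(C\theta)^{6d}\,\kappa\ln(2\kappa/\varepsilon)\quad\text{rounds.}$$

**Remark 1.** Take $\alpha=1/(2L)$ and $\kappa$ large. With one local step, $O(\kappa\log(1/\varepsilon))$ rounds suffice in every dimension. With two local steps, the complexity is $\kappa^{\Theta(d)}$, up to the factors $N$ and $\log(1/\varepsilon)$.

**Remark 2.** The barrier is caused by nonconvexity. If the honest costs are convex, a local step from $y$ decreases the squared distance to any $x^*\in X^*$ by at least $2\alpha(q^i(y)-q^i(x^*))\ge0$. By (3), averaging the honest replies then multiplies $\operatorname{dist}(\cdot,X^*)^2$ by at most $1-\alpha\mu$. A coordinator that knows $\mathcal H$ therefore has a dimension-free rate for every $T$.

**Remark 3.** Exact gradients satisfy the variance assumption in [4], so Theorem 1 also bounds the worst case over that stochastic model. It does not cover varying local step sizes, modified local updates, or additional messages. For example, reporting the first local iterate reduces the problem to $T=1$. Our hard costs have Lipschitz gradients but are not twice continuously differentiable, and we make no claim under a bound on third derivatives.

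## IV. Hard instances

The construction has two parts. First, we perturb a quadratic cost without changing its $T$-step map. This moves the minimizer of the average a short distance in a secret direction $u$. Second, we cut a descending valley inside a narrow cone around $u$, ending at a point where all honest gradients vanish. True gradients lead into the valley. The reports, however, agree with those of two fixed quadratics unless a local trajectory enters the cone.

**Lemma 1.** *Let $m\ge2$ be a real number such that $T/m$ is a positive integer. Let $0<\gamma\le1/(2m)$, $0<\eta\le1$, $y_0>0$ and $|\delta|\le\eta m\gamma/200$. There is a differentiable $a:\mathbb R\to\mathbb R$ such that $a'(y)-y$ is $\eta$-Lipschitz, $a'(y_0)=(1+\delta)y_0$, and the iterates of $g(y)=y-\gamma a'(y)$ satisfy, for all $y$ and all integers $t\ge0$,*
$$g^T(y)=(1-\gamma)^Ty,\qquad|g^t(y)-(1-\gamma)^ty|\le2m\gamma|\delta|\,(1-\gamma)^t|y|.\tag{4}$$

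We first work with a normalized local step size $\gamma$. Let $0<\varphi\le\varphi_0$, where $\varphi_0$ is a sufficiently small absolute constant. Let $m$ be as in Lemma 1, suppose $m\gamma\le\varphi^2$, and put
$$\ell=\varphi^3m\gamma/2400.$$
Fix a unit vector $u$ with $\|u\|_\infty\le2/\sqrt d$. Let $z=\ell u$ and $\mathbf e=d^{-1/2}(1,\dots,1)$.

**Base costs.** Let $\rho=\lfloor n/2\rfloor/n\in[1/3,1/2]$. For each coordinate $j$, let $a_j$ be given by Lemma 1 with
$$\eta=\varphi^3,\qquad y_0=z_j+d^{-1/2},\qquad\delta=\delta_j=-\frac{\sqrt d\,z_j}{\rho(1+\sqrt d\,z_j)}.$$
This is allowed because $|\delta_j|\le12\ell=\varphi^3m\gamma/200$. The first $\lfloor n/2\rfloor$ honest agents have center $c_i=-\mathbf e$ and base cost
$$Q^i(x)=\sum_ja_j(x_j+d^{-1/2}).$$
The others have center $c_i=\frac{\rho}{1-\rho}\mathbf e$ and base cost $Q^i(x)=\frac12\|x-c_i\|^2$. Subtract constants so that $Q^i(z)=0$ for all $i$.

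Let $F$ be the average base cost. The choice of $\delta_j$ gives $\nabla F(z)=0$. Write
$$w=x-z,\qquad F=\tfrac12\|w\|^2+E,\qquad\Delta^i=Q^i-F.$$
Both $\nabla E$ and $\nabla\Delta^i$ are $\varphi^3$-Lipschitz, and $\|\nabla\Delta^i(z)\|=\|\nabla Q^i(z)\|\le2$. Hence
$$\begin{aligned}\|\nabla E\|&\le\varphi^3\|w\|,&|E|&\le\tfrac12\varphi^3\|w\|^2,\\ \|\nabla\Delta^i\|&\le2+\varphi^3\|w\|,&|\Delta^i|&\le2\|w\|+\tfrac12\varphi^3\|w\|^2.\end{aligned}\tag{5}$$

**The valley.** Write $x=ru+v$ with $v\perp u$. Define $p:\mathbb R\to\mathbb R$ by $p(\ell/2)=\ell^2/8$ and the following table.

| Class | $R$ | $p'(r)$ | $\Lambda:=-p(R)$ |
|---|---|---|---|
| $\mathcal P$ | $1$ | $\max\{\min\{r-\ell,-\ell/2\},\,r-R\}$ | $\ell(1-\ell)/2$ |
| $\mathcal P_{\rm int}$ | $\varphi^{-3}$ | $\max\{\min\{r-\ell,-r\},\,r-R\}$ | $(R^2-\ell^2)/4$ |

In both cases $R$ is the unique minimizer of $p$, and $\Lambda\ge\ell^2$. The function $W(r)=\frac12(r-\ell)^2-p(r)$ is nonnegative, vanishes for $r\le\ell/2$, and has a $2$-Lipschitz derivative. Put $x^*=Ru$.

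**The costs.** Fix a smooth nonincreasing function $\psi$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Define
$$\chi(x)=\psi\Big(\frac{\|v\|}{\varphi r}\Big)\Big(1-\psi\Big(\frac{2r}\ell\Big)\Big),\qquad\beta(x)=\psi\Big(\frac{4\|x-x^*\|}{\varphi R}\Big),$$
with $\chi=0$ for $r\le0$. Both functions are smooth and supported in the closed truncated cone
$$\mathcal K_u=\{r\ge\ell/4,\ \|v\|\le\varphi r\}.$$
Moreover, $\chi=1$ and $\nabla\chi=0$ on the *core* $\{r\ge\ell/2,\ \|v\|\le\varphi r/2\}$. The normalized honest costs are
$$q^i=Q^i-\chi\,(E+W(r))-\beta\,\Delta^i.\tag{6}$$
They equal $Q^i$ outside $\mathcal K_u$. The $\Delta^i$ sum to zero, so the average cost is
$$q=(1-\chi)F+\chi\big(\tfrac12\|v\|^2+p(r)\big)=\tfrac12\|w\|^2-\chi W+(1-\chi)E,\tag{7}$$
and $q^i=q+(1-\beta)\Delta^i$.

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

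[2] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[3] N. Gupta and N. H. Vaidya, "Fault-tolerance in distributed optimization: The case of redundancy," PODC, 2020.

[4] A. Dutta, T. T. Doan, and J. H. Reed, "Resilient federated learning under Byzantine attack in distributed nonconvex optimization with 2-f redundancy," arXiv:2312.10189, 2023.

[5] N. Gupta, T. T. Doan, and N. Vaidya, "Byzantine fault-tolerance in federated local SGD under 2f-redundancy," *IEEE Transactions on Control of Network Systems*, 2023.

[6] A. Dutta and T. T. Doan, "Resilient two-time-scale local stochastic gradient descent for Byzantine federated learning," arXiv:2409.03092, 2024.

[7] T. Qin, S. R. Etesami, and C. A. Uribe, "Faster convergence of local SGD for over-parameterized models," *Transactions on Machine Learning Research*, 2024.

[8] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," NeurIPS, 2020.

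[9] X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu, "FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data," arXiv:2005.11418, 2020.

[10] Z. Charles and J. Konečný, "Convergence and accuracy trade-offs in federated learning and meta-learning," AISTATS, 2021.

[11] M. Wang, "Faster to the wrong answer: The price of local updates in federated optimization," arXiv:2611.24057, 2026.

[12] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

[13] K. K. Patel et al., "The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication," COLT, 2024.

[14] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[15] M. Kuczma, B. Choczewski, and R. Ger, *Iterative Functional Equations*. Cambridge University Press, 1990.

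[16] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973, 2021.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD, 2016.

[19] N. Gupta and N. H. Vaidya, "Byzantine fault tolerant distributed linear regression," arXiv:1903.08752, 2019.

## V. Appendix

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Proof of Lemma 1

Replacing $a(y)$ by $y_0^2a(y/y_0)$ reduces the claim to $y_0=1$. Put $b=-\ln(1-\gamma)$ and $\omega=2\pi/(mb)$. Since $\gamma\le1/4$, we have $\gamma\le b\le4\gamma/3$ and $\omega\ge1$. Define $A$ by
$$2A\sin(\pi/m)=-\ln\Big(1-\frac{\gamma\delta}{1-\gamma}\Big).$$
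The right side has absolute value at most $2\gamma|\delta|$, and $\sin(\pi/m)\ge2/m$. Thus
$$|A|\le\frac{m\gamma|\delta|}2,\qquad|A|\omega\le|A|\omega^2\le\frac{2\pi^2|\delta|}{m\gamma}\le\frac\eta{10}.$$
Let
$$Y(\zeta)=\zeta+A\big[\sin(\omega\zeta+\pi/m)-\sin(\pi/m)\big].$$
Then $|Y'-1|\le\eta/10$ and $|Y''|\le\eta/10$, so $Y$ is an increasing bijection of $\mathbb R$. Define a continuous odd function $g$ by $g(0)=0$ and
$$g\big(e^{Y(\zeta)}\big)=e^{Y(\zeta-b)}.$$

For $y=e^{Y(\zeta)}$,
$$\frac{g^t(y)}{(1-\gamma)^ty}=\exp\big(Y(\zeta-tb)-Y(\zeta)+tb\big).$$
The exponent has absolute value at most $2|A|$. It vanishes for $t=T$, because $\omega Tb=2\pi T/m$ is a multiple of $2\pi$. Since $e^{2|A|}-1\le4|A|$, this proves (4).

Next,
$$\ln g'(y)=Y(\zeta-b)-Y(\zeta)+\ln Y'(\zeta-b)-\ln Y'(\zeta),$$
so $|\ln g'(y)+b|\le b\eta/10+b\eta/9\le b\eta/4$. The exponential is $1$-Lipschitz on $(-\infty,0]$. Hence $|g'(y)-(1-\gamma)|\le\gamma\eta$ for all $y\ne0$.

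Let $a$ be an antiderivative of $(y-g(y))/\gamma$. Then $a'(y)-y$ is $\eta$-Lipschitz. Finally, $Y(0)=0$ and $Y(-b)=-b-2A\sin(\pi/m)$. Therefore $g(1)=1-\gamma(1+\delta)$, which gives $a'(1)=1+\delta$. ∎

### B. Proof of Theorem 1

Steps 1–4 concern the normalized costs (6). We repeatedly use that on $\mathcal K_u$,
$$\|x\|\le2r,\qquad\ell\le4r,\qquad\|w\|\le6r.\tag{8}$$

**Step 1: Smoothness.** Differentiating the cutoffs gives
$$\|\nabla\chi\|\le\frac C{\varphi r},\quad\|\nabla^2\chi\|\le\frac C{(\varphi r)^2},\quad\|\nabla\beta\|\le\frac C{\varphi R},\quad\|\nabla^2\beta\|\le\frac C{(\varphi R)^2}$$
on their supports. By (5) and (8), $|E+W|\le Cr^2$ and $\|\nabla(E+W)\|\le Cr$ on $\mathcal K_u$. Since $R\ge1$, we also have $|\Delta^i|\le CR^2$ and $\|\nabla\Delta^i\|\le CR$ on the support of $\beta$.

The gradients of $Q^i$, $E+W$ and $\Delta^i$ are $C$-Lipschitz. By the product rule, $\nabla q^i$ is locally Lipschitz, and its derivative has norm at most $C/\varphi^2$ almost everywhere. So there is an absolute constant $C_1\ge4$ such that every $\nabla q^i$ is $C_1/\varphi^2$-Lipschitz.

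**Step 2: Minimizers.** We have $F\ge\|w\|^2/4>-\Lambda$. Also $\frac12\|v\|^2+p(r)\ge-\Lambda$, with equality only at $x^*$, where $\chi=1$. By (7), $x^*$ is the unique minimizer of $q$, and $q^*=-\Lambda$. Near $x^*$ we have $q^i=q$, so $\nabla q^i(x^*)=0$.

For the rest of this step consider $\mathcal P_{\rm int}$, where $\Lambda\ge R^2/5$. Since $\|x-x^*\|\le\|w\|+R$, we get $F+\Lambda\ge\|x-x^*\|^2/10$. The quantity $p(r)+\Lambda$:

- equals $(r-R)^2/2$ for $r\ge R/2$;
- is at least $R^2/8$ for $\ell/2\le r\le R/2$;
- is at least $(r-\ell)^2/2+R^2/5$ for $r\le\ell/2$.

In each case it is at least $(r-R)^2/10$. Thus (7) gives $q(x)-q^*\ge\|x-x^*\|^2/10$.

Wherever $\beta\ne1$, we have $\|x-x^*\|\ge\varphi R/8$, and hence $\|w\|\le9\|x-x^*\|/\varphi$. At such points (5) gives
$$|\Delta^i(x)|\le\Big(\frac{144}{\varphi^2R}+41\varphi\Big)\|x-x^*\|^2=185\varphi\|x-x^*\|^2.$$
For small $\varphi_0$ it follows that $q^i(x)-q^i(x^*)\ge\|x-x^*\|^2/20$ everywhere. So $x^*$ is the unique minimizer of every honest cost.

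**Step 3: The PL inequality.** For either class, put $\nu=\ell^2/\Lambda\le1$. We show that
$$\|\nabla q\|^2\ge\frac{\varphi^2\nu}{64}(q-q^*).\tag{9}$$

On the core, $q=\frac12\|v\|^2+p(r)$ and $\|\nabla q\|^2=\|v\|^2+p'(r)^2$. If $r$ lies in the last linear piece of $p'$, then $p(r)+\Lambda=p'(r)^2/2$. Otherwise $|p'(r)|\ge\ell/2$ and $p(r)+\Lambda\le\ell^2/8+\Lambda\le2\Lambda$. In both cases $p'(r)^2\ge\frac\nu8(p(r)+\Lambda)$, and (9) follows.

Off the core, let $q_0=\frac12\|w\|^2-\chi W$. There are two cases.

- If $r<\ell/2$, then $\nabla q_0=w$ and $\|w\|\ge\ell/2$.
- If $r\ge\ell/2$, then $\|v\|>\varphi r/2$. Since $W\ge0$ and $\chi$ is nonincreasing in $\|v\|$, the derivative of $q_0$ along $v/\|v\|$ is at least $\|v\|$. Moreover, $\|w\|+\ell\le\|v\|+3r\le7\|v\|/\varphi$.

In both cases $\|\nabla q_0\|\ge\varphi(\|w\|+\ell)/7$. By (5), (8) and the bound on $\nabla\chi$,
$$\|\nabla((1-\chi)E)\|\le C\varphi^2\|w\|.$$
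Hence $\|\nabla q\|\ge\varphi(\|w\|+\ell)/8$ for small $\varphi_0$. Finally, (7) gives $q-q^*\le\|w\|^2+\Lambda\le(\|w\|+\ell)^2/\nu$. This proves (9).

**Step 4: The replies hide $u$.** For $x\in\mathbb R^d$, let $V_x=\operatorname{span}\{x,\mathbf e\}$. We claim that if
$$\operatorname{dist}(u,V_x)>2\varphi,\tag{10}$$
then $x\notin\mathcal K_u$, and honest agent $i$, started at $x$, returns
$$c_i+(1-\gamma)^T(x-c_i).\tag{11}$$
This vector does not depend on $u$.

Let $x_t$ be the gradient descent iterates for the base cost $Q^i$, with step size $\gamma$ and $x_0=x$. Let $\tilde x_t=c_i+(1-\gamma)^t(x-c_i)\in V_x$. For the quadratic base costs, $x_t=\tilde x_t$. For the others, applying (4) in each coordinate gives $x_T=\tilde x_T$ and
$$\|x_t-\tilde x_t\|\le24\varphi^2\ell\,\|\tilde x_t-c_i\|.$$
Since $24\varphi^2\ell\le1/2$ and $\|c_i\|\le1$, both types satisfy
$$\|x_t-\tilde x_t\|\le48\varphi^2\ell\,(\|x_t\|+1).$$

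Suppose that some $x_t=ru+v$ lies in $\mathcal K_u$. By (8), the last bound is at most $288\varphi^2r\le\varphi r$. Then $\|ru-\tilde x_t\|\le2\varphi r$, contradicting (10). So all the $x_t$ lie in the open complement of $\mathcal K_u$, where $q^i=Q^i$. By induction they are also the iterates for $q^i$. This proves the claim.

**Step 5: Choice of parameters.** Since $\theta>0$, we have $T\ge2$. Take $m=T$ if $\alpha TL<4$, and $m=T/\lfloor\alpha TL/2\rfloor$ otherwise. Using $\alpha L\le1$, we get
$$m\ge2,\qquad\min\{\tau,1\}\le\alpha mL\le4.$$
Set $\lambda=\varphi^2L/C_1$ and $\gamma=\alpha\lambda$. Then $m\gamma\le\varphi^2$, as required, and $\ell\ge c\varphi^5\min\{\tau,1\}$.

Give agent $i$ the cost $\lambda q^i$. A step of size $\alpha$ on this cost is a step of size $\gamma$ on $q^i$. Assumption 1 holds by Step 1.

We have $\nu\ge2\ell$ for $\mathcal P$, and $\nu\ge4\varphi^6\ell^2$ for $\mathcal P_{\rm int}$. By (9), $\lambda q$ satisfies the PL inequality with constant
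$$\frac{\lambda\varphi^2\nu}{128}\ge\begin{cases}c\mu\,\varphi^9\theta&\text{for }\mathcal P,\\ c\mu\,(\varphi^{10}\theta)^2&\text{for }\mathcal P_{\rm int}.\end{cases}$$
Choose $\varphi=(C_2/\theta)^{1/10}$, with $C_2$ a sufficiently large absolute constant. If $C_0$ is large, then $\varphi\le\varphi_0$ and both bounds are at least $\mu$. This gives Assumption 2.

Let $\mathcal S\subseteq\mathcal H$ omit at most $f$ honest agents. By (3), smoothness and $\nabla q^i(x^*)=0$,
$$\sum_{i\in\mathcal S}\lambda\big(q^i(x)-q^i(x^*)\big)\ge\frac{n\mu-fL}2\|x-x^*\|^2.$$
Since $fL\le n\mu/3$, this sum has the unique minimizer $x^*$. So Assumption 3 holds. Together with Step 2, this places the instance in the required class.

**Step 6: A random direction.** Draw $\xi$ uniformly from $([-1,-\frac12]\cup[\frac12,1])^d$, a set of volume one, and put $u=\xi/\|\xi\|$. Then $\|u\|_\infty\le2/\sqrt d$.

Fix $x$ and a two-dimensional subspace containing $V_x$. If (10) fails, then $\xi$ lies in the product of a disc of radius $\sqrt d$ in this subspace and an orthogonal $(d-2)$-dimensional ball of radius $2\varphi\sqrt d$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. So (10) fails with probability at most
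$$\pi d\,(2\varphi\sqrt d)^{d-2}\Big(\frac{2\pi e}{d-2}\Big)^{(d-2)/2}\le(C\varphi)^{d-2}.$$

Fix the coordinator's coins. Consider the reference execution in which honest agents always reply with (11) and Byzantine agents return their inputs. Its at most $NK$ input points and its output do not depend on $u$. If each round uses a common point, there are at most $K$ input points.

With probability at least $1-(NK+1)(C\varphi)^{d-2}$, all these points satisfy (10). On that event, Step 4 and induction over rounds show that the real execution equals the reference execution, and that $\hat x\notin\mathcal K_u$. In normalized units, $q(\hat x)=F(\hat x)\ge0$ and $q(0)=F(0)\le\ell^2\le\Lambda$. Therefore
$$q(\hat x)-q^*\ge\Lambda\ge\tfrac12\big(q(0)-q^*\big).$$

Averaging over the coins shows that some fixed $u$ has success probability at most $(NK+1)(C\varphi)^{d-2}$. Substituting the value of $\varphi$ and enlarging $C_0$ completes the proof. ∎

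### C. Proof of Theorem 2

We first record two estimates that are also used for Theorem 3. Put $\Gamma(x)=\sqrt{2\mu(q(x)-q^*)}$. By (3) and Assumption 2,
$$\mu\operatorname{dist}(x,X^*)\le\Gamma(x)\le\|\nabla q(x)\|.$$
Redundancy applied to $\mathcal H\setminus\{i\}$ shows that $\nabla q^i$ vanishes on $X^*$. Consequently,
$$\|\nabla q^i(x)\|\le L\operatorname{dist}(x,X^*)\le\kappa\Gamma(x),\qquad\frac1n\sum_{i\in\mathcal H}\|\nabla q^i(x)\|^2\le B^2\Gamma(x)^2.\tag{12}$$
For $\mathcal P_{\rm int}$, the second bound follows by averaging $\|\nabla q^i(x)\|^2\le2L(q^i(x)-\min q^i)$.

Suppose $\tau\le1$, and let $x_t$ be the local iterates of an honest agent started at $x$. Each step changes its gradient by at most $\alpha L$ times the current gradient norm. For $t<T$ we have $(1+\alpha L)^t-1\le2\alpha Lt$. Since $h^i(x)=\frac1T\sum_{t<T}\nabla q^i(x_t)$, we obtain
$$\|\nabla q^i(x_t)-\nabla q^i(x)\|\le2\alpha Lt\,\|\nabla q^i(x)\|,\qquad\|h^i(x)-\nabla q^i(x)\|\le\tau\|\nabla q^i(x)\|.\tag{13}$$

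Now let $\theta\le1/10$, so that $\tau\le1/10$ and $\theta=\tau B$. Let $\hat h$ be the average of the retained reports at $x=\bar x_k$. No retained report is longer than the longest honest report, whose norm is at most $(1+\tau)\kappa\Gamma(x)$. Each of $\mathcal F_k\setminus\mathcal H$ and $\mathcal H\setminus\mathcal F_k$ has at most $f$ elements. Thus
$$\|\hat h-\nabla q(x)\|\le\Big(\frac{2f}n(1+\tau)\kappa+\tau B\Big)\Gamma(x)\le\frac56\Gamma(x).$$
For $s\le1/L$, smoothness gives
$$q(x-s\hat h)\le q(x)-\frac s2\|\nabla q(x)\|^2+\frac s2\|\hat h-\nabla q(x)\|^2\le q(x)-\frac{11}{36}s\mu\,(q(x)-q^*).$$
This proves the rate. Finally, $\alpha TL\le1$ holds by assumption for $T=1$, and $\alpha TL\le2\tau\le1/5$ for $T\ge2$. ∎

### D. Proof of Theorem 3

Here $\theta=\tau B$. The coordinator maintains a point $x$ and a number $G$ with $\Gamma(x)\le G$.

**Step 1: Initialization.** After a point $y$ is sent to all agents, let $S(y)$ be the average of the $n$ smallest report norms. By (13), an honest report has norm between $\frac12\|\nabla q^i(y)\|$ and $\frac32\|\nabla q^i(y)\|$. At most $f$ honest reports are omitted from $S(y)$. Hence (12) gives
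$$\frac13\Gamma(y)\le\frac12\Big(\|\nabla q(y)\|-\frac fn\kappa\Gamma(y)\Big)\le S(y)\le\frac32L\operatorname{dist}(y,X^*).\tag{14}$$
Start with $x=0$ and $G=G_0=3S(0)$, so that $\Gamma(0)\le G_0\le5\kappa\Gamma(0)$. It suffices to stop when $G^2\le\varepsilon G_0^2/(25\kappa^2)$.

Let $c_1$ be a small absolute constant, fixed in Step 3.

**Step 2: The case $\tau\theta^2>c_1$.** In this case $B<\theta^3/c_1$, so $\kappa\le B^2\le C\theta^6$. The ball of radius $G/\mu$ around $x$ contains a minimizer. It has a $G/(9L)$-net with at most $(1+18\kappa)^d$ points.

Evaluate $S$ on this net and move to a point with the smallest value. By (14), that value is at most $G/6$, so the new point has $\Gamma\le G/2$. Each halving of $G$ costs at most $(C\theta)^{6d}$ rounds, which proves the theorem in this case.

**Step 3: The case $\tau\theta^2\le c_1$.** We describe a phase that uses at most $(C\theta)^{2d}$ rounds and multiplies $G^2$ by $1-1/(25\kappa)$. Repeating it $O(\kappa\ln(2\kappa/\varepsilon))$ times proves the theorem.

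Within a phase, change coordinates by replacing $q^i(\cdot)$ with $(L/G^2)q^i(x+(G/L)\,\cdot)$ and $\alpha$ with $\alpha L$. We may then assume
$$x=0,\qquad L=G=1,\qquad\mu=1/\kappa.$$
Put $J=\lceil2000\theta^2\rceil\ge20$, $\sigma=1/100$ and $D=J/50$. Since $\theta\ge1/10$, we have $\tau\le100c_1$, $\theta^2\le10c_1\kappa$ and $2D+11\theta\le C\theta^2$. We fix $c_1$ small enough that
$$J\le\kappa/4,\qquad(1+7\tau)(1+\tau)\le1.01,\qquad\tau(2D+11\theta)\le0.01.\tag{15}$$
Let $\mathcal N$ be a $\sigma/100$-net of the ball of radius $D$ around $0$, containing $0$ and having at most $(1+400J)^d$ points.

**Step 4: Estimating the gradient of a nearby function.** Send $0$ to every agent and record $\bar h^i=h^i(0)$. Put $\ell_i=\tau\|\bar h^i\|$. By (12) and (13), the root mean square of the honest $\ell_i$ is at most $3\theta/2$. Define
$$o_{i,t}=\alpha\Big(\frac{T-1}2-t\Big)\bar h^i,\qquad\tilde q(y)=\frac1{nT}\sum_{i\in\mathcal H}\sum_{t=0}^{T-1}q^i(y+o_{i,t}).$$
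For each $i$, the offsets sum to zero and have norm at most $\ell_i/2$. Therefore $\nabla\tilde q$ is $1$-Lipschitz and
$$|\tilde q(y)-q(y)|\le\frac1{8n}\sum_{i\in\mathcal H}\ell_i^2\le\frac{\theta^2}3.\tag{16}$$

For each $y\in\mathcal N$, use one round to send $y+o_{i,0}$ to each agent $i$. Let $x_t$ be the local iterates of an honest agent $i$. By (13), $\|\nabla q^i(0)-\bar h^i\|\le2\ell_i$. Thus $\|\nabla q^i(x_0)-\bar h^i\|\le D+\frac52\ell_i$. Applying (13) again gives, for $t<T$,
$$\|\nabla q^i(x_t)-\bar h^i\|\le D+\tfrac52\ell_i+2\tau\big(\|\bar h^i\|+D+\tfrac52\ell_i\big)\le2D+7\ell_i.\tag{17}$$
Summing the local updates yields $\|x_t-(y+o_{i,t})\|\le\tau(2D+7\ell_i)$. By (15), the average honest report is therefore within $0.01$ of $\nabla\tilde q(y)$.

By (15) and (17), every honest report has norm at most $(1+7\tau)(1+\tau)\kappa+2D\le1.02\kappa$. Clip all $N$ reports to this norm, in the spirit of [19], and let $\hat g(y)$ be their sum divided by $n$. Honest reports are unchanged, and Byzantine reports contribute at most $1.02\kappa f/n\le0.34$ in norm. Hence
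$$\|\hat g(y)-\nabla\tilde q(y)\|\le0.35\qquad(y\in\mathcal N).\tag{18}$$

**Step 5: Certifying descent.** A *path* is a sequence $y_0=0,y_1,\dots,y_J$ in $\mathcal N$ with $\|y_{j+1}-y_j\|\le1.01\sigma$. Its score is
$$I=\sum_{j<J}\langle\hat g(y_j),y_{j+1}-y_j\rangle.$$
By (16), (18) and the smoothness of $\tilde q$, every path satisfies
$$|q(y_J)-q(0)-I|\le J\Big(0.35\cdot1.01\sigma+\frac{(1.01\sigma)^2}2\Big)+\frac{2\theta^2}3\le0.4J\sigma.\tag{19}$$
The coordinator finds a path of minimum score, which needs no further communication. If this score is at most $-J\sigma/2$, it moves to the endpoint. Otherwise it stays at $0$.

If it moves, (19) shows that $q$ decreases by at least $0.1J\sigma\ge1/50$. The new point then has $\Gamma^2\le1-1/(25\kappa)$.

We claim that it moves whenever $\Gamma(0)^2\ge0.99$. Build a path as follows. While $q(y_j)>q(0)-J\sigma$, we have
$$\|\nabla q(y_j)\|^2\ge\Gamma(y_j)^2\ge0.99-2J\sigma/\kappa\ge0.98.$$
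In that case, let $y_{j+1}$ be a net point nearest to $y_j-\sigma\nabla q(y_j)/\|\nabla q(y_j)\|$. This target lies in the ball of radius $D$, since $\|y_j\|\le1.01\sigma j$. The step decreases $q$ by at least
$$0.98\cdot0.99\sigma-\tfrac12(1.01\sigma)^2\ge0.96\sigma.$$
Once $q(y_j)\le q(0)-J\sigma$, keep the path constant. In either event $q(y_J)\le q(0)-0.96J\sigma$. By (19), the score is at most $-0.56J\sigma$, which proves the claim.

So if the coordinator stays, then $\Gamma(0)^2<0.99\le1-1/(25\kappa)$, because $\kappa\ge4J\ge80$. In both cases $G^2$ may be multiplied by $1-1/(25\kappa)$. The phase used $1+|\mathcal N|\le(C\theta)^{2d}$ rounds, as required in Step 3. ∎
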